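# Accurate and Consistent at Once: An Optimal Worst-Case Predictor for All Multi-Step Temporal Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case bounds for policy evaluation suggest a choice between accuracy and consistency: temporal-difference learning has the better guarantee for prediction errors, and residual gradient has the better guarantee for temporal differences. For each method, the guarantee on the other metric deteriorates as the discount factor $\gamma$ approaches 1. This paper shows that the conflict nearly disappears when temporal differences are measured between the predictions an agent actually announces. We give an online predictor that, on every bounded sequence, is asymptotically within a factor $4/(4-\gamma^2)<4/3$ of the best linear predictor for each metric. The same predictions achieve this factor for every $n$-step and $\lambda$-return error, and no algorithm achieves a smaller one. More generally, we determine exactly which factors can be achieved together for any family of these errors. For example, factor 1 for temporal differences costs exactly $1+\gamma^2$ for prediction errors.

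## 1. Introduction

A reinforcement-learning agent that follows a fixed policy sees a stream of feature vectors and rewards. In *policy evaluation*, it must predict the discounted sum of the rewards still to come. Two classical methods for this task are *temporal difference* (TD) learning (Sutton, 1988) and *residual gradient* (RG) (Baird, 1995).

Li (2008) compared them on arbitrary sequences under two metrics. The total squared prediction error measures *accuracy*, and the total squared temporal difference measures *consistency*. Relative to the best fixed weight vector, his bounds lose a factor of order $(1-\gamma)^{-2}$ in consistency for TD, and the same factor in accuracy for RG.

Li's temporal difference evaluates one weight vector at two successive inputs. His proofs pass through a second quantity, the vector he calls $\mathbf f$, which is the temporal difference between two successive *announced* predictions. The two quantities coincide for fixed weights and agree asymptotically for the algorithms he studies. The second, however, makes sense for any forecaster, and it is the one a user of the forecasts can observe. We therefore ask whether a sequence of predictions has to choose between accuracy and consistency at all.

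We answer this question exactly.

- A factor $\alpha\ge1$ for accuracy and a factor $\beta\ge1$ for consistency are achievable together if and only if $\sqrt{\alpha-1}+\sqrt{\beta-1}\ge\gamma\sqrt\beta$ (Theorem 3.3).
- The best common factor, $4/(4-\gamma^2)$, is achieved for all multi-step errors at once by a predictor with no step-size (Theorem 3.4).
- For any family of multi-step errors, the adversarial problem has the same answer as a linear filtering problem for white noise (Theorem 3.2).

## 2. Preliminaries

Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$, so that $1/H\le1-\gamma^2\le2/H$. Scalar sequences are indexed by $\mathbb Z$, and $\|\cdot\|$ is the $\ell_2$-norm.

A *filter* is a real power series $G(z)=\sum_{j\ge0}g_jz^j$, which we identify with its coefficient sequence. The filter and its adjoint act by
$$(Gv)_t=\sum_jg_jv_{t-j},\qquad (G^*v)_t=\sum_jg_jv_{t+j}.$$
These operators commute, and $\|G^*v\|=\|Gv\|\le\|G\|_1\|v\|$. We write $D=(1-\gamma z)^*$, so $(Dv)_t=v_t-\gamma v_{t+1}$. We also use the weighted norm $\|G\|_\gamma^2=\sum_j\gamma^{-j}g_j^2$. By Cauchy–Schwarz,
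$$\|G\|^2\ge(1-\gamma^2)\,G(\gamma)^2,\tag{1}$$
with equality exactly for multiples of $1/(1-\gamma z)$.

### 2.1. The Sequential Online Learning Model

We use the protocol of Schapire and Warmuth (1996). At time $t=1,\dots,T$, the agent sees $\mathbf x_t\in\mathbb R^k$, announces $\hat y_t\in\mathbb R$, and receives a reward $r_t$. The prediction may depend on the whole history. The data are arbitrary, except that $\|\mathbf x_t\|\le X$ and $|r_t|\le R$ for known $X,R>0$. Inputs, rewards and predictions are zero outside $\{1,\dots,T\}$.

The *return* $y_t=\sum_{j\ge0}\gamma^jr_{t+j}$ has magnitude at most $Y=HR$. For $1\le t\le T$, define
$$e_t=y_t-\hat y_t,\qquad f_t=r_t+\gamma\hat y_{t+1}-\hat y_t,$$
and set both to zero at other times. The two basic metrics are $\ell_{\mathcal P}=\|e\|^2$ and $\ell_{\mathcal{TD}}=\|f\|^2$. A superscript $\mathbf u$ marks the same quantities for the predictions $\mathbf u^\top\mathbf x_t$.

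Li (2008) defines the second metric using $d_t=r_t+\gamma\mathbf w_t^\top\mathbf x_{t+1}-\mathbf w_t^\top\mathbf x_t$, where $\mathbf w_t$ is the agent's weight vector. For a fixed vector, $d_t=f_t$. For TD\*(0) and RG with step-size $\eta$, his Lemma A.1 gives $d_t=(1+O(\eta X^2))f_t$. His tuned step-sizes vanish in the asymptotic regime, so his asymptotic factors apply unchanged to $f$.

### 2.2. Previous Work

Schapire and Warmuth (1996) bounded $\ell_{\mathcal P}$ for the family TD\*($\lambda$), building on Cesa-Bianchi et al. (1996). Li (2008) added the consistency metric and the analysis of RG. Sun and Bagnell (2015; 2016) obtained prediction-error bounds for stable no-regret minimizers of the Bellman residual and for mirror-descent versions of TD. To our knowledge, no earlier result keeps both factors bounded as $\gamma\to1$. For Markov chains, Scherrer (2010) compares the TD and Bellman-residual solutions, and Fujimoto et al. (2022) document how poorly Bellman error can reflect value error.

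Our algorithm draws on several existing ideas. Its first stage is *defensive forecasting* (Vovk et al., 2005; Vovk, 2007), adapted to an outcome that contains the next forecast. Post-processing one calibrated forecast to serve many losses is the idea of *omniprediction* (Gopalan et al., 2022), which Dwork et al. (2025) connect to defensive forecasting. There, each loss receives its own post-processing. Here, one output must serve all losses, and each loss couples different timesteps.

The principle that efficient forecasts have uncorrelated revisions appears in Nordhaus (1987), and Godahewa et al. (2025) stabilize forecasts by interpolating with earlier ones. Sutton and Barto (2018, Section 11.5) observe that minimizing squared temporal differences smooths predictions over time. Finally, minimizing a weighted norm of a filter with a prescribed value at one point is Szegő's extremal problem (Grenander & Szegő, 1958). We need only Eqn 1 from that theory.

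### 2.3. Algorithms

Our algorithm, *calibrate and smooth* (CS), has two stages.

**Calibration.** The first stage produces internal forecasts $m_t\in[-Y,Y]$, with $m_1=0$ and $m_t=0$ outside $\{1,\dots,T\}$. Their residuals are $\varepsilon=r-Dm$, that is, $\varepsilon_t=r_t+\gamma m_{t+1}-m_t$. The residuals also vanish outside $\{1,\dots,T\}$.

Let $\omega_0=H$ and $\omega_j=\gamma^j$ for $j\ge1$. Fix an integer $J\ge H\ln(TH)$, or take $J=\infty$ if $T$ is unknown. Define
$$\boldsymbol\psi_t=\Big(\frac{\mathbf x_t}X,\frac{m_t}Y,\frac{r_{t-1}}R\Big),\qquad \mathbf S_{t,j}=\sum_{\tau<t}\varepsilon_\tau\boldsymbol\psi_{\tau-j},\qquad \varphi_t=\sum_{j=0}^J\omega_j\mathbf S_{t,j}^\top\boldsymbol\psi_{t-j}.$$
At time $t\ge2$, the only undetermined quantity in $\varphi_t$ is $m_t$, which enters through $\varepsilon_{t-1}$ and $\boldsymbol\psi_t$. Hence $\varphi_t$ is a known polynomial in $m_t$ of degree at most two.

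If this polynomial has a root in $[-Y,Y]$, take $m_t$ to be such a root. Otherwise, take $m_t=Y$ if it is positive on the interval, and $m_t=-Y$ if it is negative. Since $|r_t+\gamma m_{t+1}|\le Y$, whatever happens next,
$$\varepsilon_t\varphi_t\le0.\tag{2}$$
This also holds for $t=1$, where $\varphi_1=0$. Each step costs $O(kJ)$ operations.

**Smoothing.** For a parameter $\rho\in[0,\gamma]$, CS($\rho$) announces
$$\hat y_t=(1-\gamma\rho)\,m_t+\gamma\rho\cdot\frac{\hat y_{t-1}-r_{t-1}}{\gamma}.\tag{3}$$
This averages the internal forecast with the prediction that would make $f_{t-1}$ zero.

We also need a general form of this stage. Call a filter $F$ *admissible* if $\|F\|<\infty$ and $F(\gamma)=1$. For such a filter, let
$$\check F(z)=\frac{F(z)-1}{\gamma-z}=-\sum_{j\ge0}z^j\sum_{i>j}\gamma^{i-j-1}F_i,$$
so that $\|\check F\|_1\le H\|F\|_1$. The algorithm CS($F$) announces entries $1,\dots,T$ of the sequence $\tilde y=Fm+z\check Fr$. Since $Dz\check F=1-F$,
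$$r-D\tilde y=F\varepsilon.\tag{4}$$
Eqn 3 is the case $F_\rho(z)=(1-\gamma\rho)/(1-\rho z)$.

## 3. Main Results

We first define the family of metrics. We then prove matching upper and lower bounds in terms of a filter, and finally optimize the filter. Technical lemmas are in the appendix.

### 3.1. Evaluation Criterion

The $n$-step return is $y_t^{(n)}=\sum_{j<n}\gamma^jr_{t+j}+\gamma^n\hat y_{t+n}$, and $y_t^{(\infty)}=y_t$. Let $\pi$ be a probability distribution on $\{1,2,\dots,\infty\}$, and put $b_j=\pi(n>j)$ and $a_j=\gamma^jb_j$. By telescoping,
$$\sum_n\pi_ny_t^{(n)}-\hat y_t=(A^*f)_t,\qquad A(z)=\sum_ja_jz^j.$$
We call $A$ a *target*, and define its loss and its effective length by
$$\ell_A=\sum_{t=1}^T(A^*f)_t^2,\qquad N=N_A=A(\gamma)\le\frac1{1-\gamma^2}.$$
The $n$-step target is $A_n=\sum_{j<n}\gamma^jz^j$. Thus $A_1$ gives $\ell_{\mathcal{TD}}$ and $A_\infty$ gives $\ell_{\mathcal P}$. The $\lambda$-return corresponds to $A=1/(1-\gamma\lambda z)$.

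Let $\mathcal A$ be a nonempty set of targets. Positive factors $(C_A)_{A\in\mathcal A}$ are *achievable* if, for all $\delta>0$, $k$, $X$ and $R$, some algorithm satisfies
$$\mathbb E\,\ell_A\le(1+\delta)\,C_A\,\ell_A^{\mathbf u}+o(T)\qquad\text{for all }A\in\mathcal A,\ \mathbf u\in\mathbb R^k.$$
The $o(T)$ term may depend on $A$ and $\mathbf u$, but not on the data. The algorithm may be randomized and may know $T$. Note that each metric is compared with its own best weight vector.

The answer will be expressed through
$$\Gamma_A(F)=\frac{\|AF\|^2}{(1-\gamma^2)N_A^2}.\tag{5}$$
By Eqn 1, $\Gamma_A(F)\ge1$ for every admissible $F$.

### 3.2. Squared Multi-Step Errors of CS

Let $F$ be admissible, and suppose that
$$K=\max\big\{H\|(1-\gamma z)F\|_1,\ \sqrt H\,\|F\|_\gamma\big\}$$
is finite. Then $K\ge1$ by Eqn 1. Also $\|F\|_1\le K$, and hence $|\tilde y_t|\le2KY$ for all $t$.

For $t\ge1$, Eqn 4 gives $f=F\varepsilon+D(\tilde y-\hat y)$. The sequence $\tilde y-\hat y$ vanishes up to time $T$. By Lemmas A.1(3) and A.4,
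$$\sqrt{\ell_A}\le\|AF\varepsilon\|+2K\sqrt N\,Y\le\|AF\|\,\|\varepsilon\|+66K^2\sqrt N\,Y.$$
On the other hand, Lemma A.5 bounds the same residuals by the loss of any comparator:
$$\sqrt{1-\gamma^2}\,N\|\varepsilon\|\le\sqrt{\ell_A^{\mathbf u}}+69\sqrt N\,(Y+X\|\mathbf u\|).$$
Finally, Lemma A.1(1) gives $\sqrt{\Gamma_A(F)}\le2\sqrt H\|F\|\le2K$. Eliminating $\|\varepsilon\|$ proves the first result.

**Theorem 3.1.** *On every sequence, CS($F$) satisfies, for all targets $A$ and all $\mathbf u$,*
$$\sqrt{\ell_A}\le\sqrt{\Gamma_A(F)\,\ell_A^{\mathbf u}}+204K^2\sqrt{N_A}\,\big(Y+X\|\mathbf u\|\big).$$

For the filter $F_\rho$ we have
$$\|(1-\gamma z)F_\rho\|_1=(1-\gamma\rho)\Big(1+\frac{\gamma-\rho}{1-\rho}\Big),\qquad\|F_\rho\|_\gamma^2=\frac{(1-\gamma\rho)^2}{1-\rho^2/\gamma},$$
and therefore
$$K\le2H(1-\gamma\rho).\tag{6}$$

### 3.3. Squared Multi-Step Errors of Arbitrary Algorithms

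No algorithm, however nonlinear, improves on the factors in Theorem 3.1.

**Theorem 3.2.** *The factors $(C_A)_{A\in\mathcal A}$ are achievable if and only if some admissible $F$ satisfies $\Gamma_A(F)\le C_A$ for all $A\in\mathcal A$.*

*Proof.* Suppose such an $F$ exists. Truncating and rescaling it gives admissible polynomials $F'$ arbitrarily close to $F$, each with finite $K$. For every target,
$$\big|\sqrt{\Gamma_A(F')}-\sqrt{\Gamma_A(F)}\big|\le2\sqrt H\,\|F'-F\|.$$
Since $\Gamma_A(F)\ge1$, Theorem 3.1 for a sufficiently close $F'$ gives $\ell_A\le(1+\delta)C_A\ell_A^{\mathbf u}+O(1)$.

For the converse, let $r_1,\dots,r_T$ be independent uniform signs, and let $\mathbf x_t=(r_{t-1},\dots,r_{t-k})$.

*The algorithm's loss.* We may assume that the predictions have finite second moments, since otherwise every expected loss is infinite. For $1\le s\le T$, define the polynomial
$$F^{(s)}(z)=\sum_{j\ge0}\mathbb E[f_{s+j}r_s]\,z^j.$$
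It is admissible, because $\hat y_s$ is independent of $r_s$ and so
$$F^{(s)}(\gamma)=\mathbb E[(y_s-\hat y_s)r_s]=1.$$
For $t<s$, the variable $f_t$ is independent of $r_s$. Hence $\mathbb E[(A^*f)_t\,r_s]=(A^*F^{(s)})_{t-s}$. Bessel's inequality for the orthonormal variables $r_s$ gives
$$\mathbb E\,\ell_A\ge\sum_{s=1}^T\ \sum_{i\ge1-s}(A^*F^{(s)})_i^2.$$
Let $n=\lceil\sqrt T\rceil$, and let $\bar F_T$ be the average of $F^{(s)}$ over $n<s\le T$. This filter is admissible and does not depend on $A$. By convexity,
$$\mathbb E\,\ell_A\ge(T-n)\sum_{i\ge-n}(A^*\bar F_T)_i^2.$$
The entries with $i<-n$ involve only coefficients $a_j$ with $j>n$. Their norm is at most $H\gamma^n\|\bar F_T\|\le2H^2\gamma^n\|A\bar F_T\|$, by Lemma A.1(2). Therefore
$$\mathbb E\,\ell_A\ge(T-n)(1-4H^4\gamma^{2n})\,\|A\bar F_T\|^2.\tag{7}$$

*The comparator's loss.* With $\Pi$ as in Lemma A.1(2), let $G=(1-\gamma^2)N/(1-\Pi)$. This filter is admissible and has finite $\ell_1$-norm. Moreover $AG=(1-\gamma^2)N/(1-\gamma z)$, so $\|AG\|^2=(1-\gamma^2)N^2$.

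Let $\mathbf u$ consist of the first $k$ coefficients of $\check G$, let $U$ be the polynomial with these coefficients, and put $G_k=1+(\gamma-z)U$. Then $G_k\to G$ in $\ell_1$. The predictions of $\mathbf u$ are entries $1,\dots,T$ of $zUr$, and $r-DzUr=G_kr$. Lemma A.1(3) gives
$$\sqrt{\ell_A^{\mathbf u}}\le\|AG_kr\|+\sqrt N\|U\|_1,\qquad\text{where}\quad\mathbb E\|AG_kr\|^2=T\|AG_k\|^2.$$

*Passing to the limit.* Suppose the factors are achievable, and take $\delta=1/k$. The last display and Eqn 7 show that, for every $A\in\mathcal A$,
$$\limsup_{T\to\infty}\|A\bar F_T\|^2\le(1+1/k)\,C_A\|AG_k\|^2.$$
By Lemma A.1(2), the filters $\bar F_T$ are bounded in $\ell_2$, so a subsequence converges weakly. Evaluation at $\gamma$ is weakly continuous, and $F\mapsto\|AF\|$ is weakly lower semicontinuous. The limit is thus admissible and obeys the same bounds. A second weak limit, as $k\to\infty$, gives an admissible $F$ with $\|AF\|^2\le C_A(1-\gamma^2)N_A^2$ for all $A\in\mathcal A$. □

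### 3.4. Prediction Errors against Temporal Differences

For the two basic metrics, Eqn 5 becomes
$$\alpha(F)=(1-\gamma^2)\Big\|\frac F{1-\gamma z}\Big\|^2,\qquad\beta(F)=\frac{\|F\|^2}{1-\gamma^2}.$$
Put $\kappa=(\gamma-\rho)/(1-\gamma\rho)$, which decreases from $\gamma$ to 0 as $\rho$ increases from 0 to $\gamma$. Summing geometric series gives
$$\alpha(F_\rho)=\frac{1-\gamma^2\rho^2}{1-\rho^2}=1+\frac{(\gamma-\kappa)^2}{1-\kappa^2},\qquad
\beta(F_\rho)=\frac{(1-\gamma\rho)^2}{(1-\rho^2)(1-\gamma^2)}=\frac1{1-\kappa^2}.\tag{8}$$

**Theorem 3.3.** *The factors $\alpha$ for $\ell_{\mathcal P}$ and $\beta$ for $\ell_{\mathcal{TD}}$ are achievable together if and only if $\alpha,\beta\ge1$ and*
$$\sqrt{\alpha-1}+\sqrt{\beta-1}\ge\gamma\sqrt\beta.\tag{9}$$
*Every such pair is achieved by CS($\rho$) for some $\rho\in[0,\gamma]$.*

*Proof.* On the unit circle,
$$|1-\rho z|^2=\frac\rho\gamma\,|1-\gamma z|^2+\Big(1-\frac\rho\gamma\Big)(1-\gamma\rho).$$
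By Parseval's identity, every admissible $F$ satisfies
$$\Big\|\frac{(1-\rho z)F}{1-\gamma z}\Big\|^2=\frac\rho\gamma(1-\gamma^2)\,\beta(F)+\Big(1-\frac\rho\gamma\Big)\frac{1-\gamma\rho}{1-\gamma^2}\,\alpha(F).$$
The filter on the left has the same value at $\gamma$ for all admissible $F$. By Eqn 1, its norm is uniquely minimized by $F=F_\rho$.

It follows that each admissible $F$ is matched or improved in both coordinates by some $F_\rho$. If $\beta(F)\ge1/(1-\gamma^2)$, take $\rho=0$. Otherwise choose $\rho$ with $\beta(F_\rho)=\beta(F)$. When $\rho<\gamma$, minimality gives $\alpha(F)\ge\alpha(F_\rho)$. When $\rho=\gamma$, uniqueness gives $F=F_\gamma$.

By Theorem 3.2, the achievable pairs are therefore those that are coordinatewise at least a pair in Eqn 8. Those pairs trace the decreasing curve $\sqrt{\alpha-1}=\gamma\sqrt\beta-\sqrt{\beta-1}$ for $1\le\beta\le1/(1-\gamma^2)$. For larger $\beta$, Eqn 9 holds for all $\alpha\ge1$. The last claim follows from Theorem 3.1. □

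### 3.5. All Multi-Step Errors at Once

The two factors in Eqn 8 are equal when $\kappa=\gamma/2$. Adding every other target to the requirements costs nothing more.

**Theorem 3.4.** *Let $\rho=\gamma/(2-\gamma^2)$. There is an absolute constant $c$ such that, on every sequence, CS($\rho$) satisfies*
$$\sqrt{\ell_A}\le\sqrt{\frac4{4-\gamma^2}\,\ell_A^{\mathbf u}}+c\sqrt{N_A}\,\big(Y+X\|\mathbf u\|\big)$$
*for all targets $A$ and all $\mathbf u$. No common factor below $4/(4-\gamma^2)$ is achievable, even for $\ell_{\mathcal P}$ and $\ell_{\mathcal{TD}}$ alone.*

*Proof.* Setting $\alpha=\beta$ in Eqn 9 proves the second claim. For the first, $1-\gamma\rho\le2(1-\gamma^2)$, so $K\le8$ by Eqn 6. By Theorem 3.1, it remains to show that $\Gamma_A(F_\rho)\le C$ for all $A$, where $C=4/(4-\gamma^2)$.

Consider first the $n$-step targets. Write $s=\gamma^2$ and $N_n=\sum_{j<n}s^j$. The autocorrelation of $F_\rho$ at lag $d$ is $\rho^{|d|}\|F_\rho\|^2$, and $\beta(F_\rho)=C$. Hence
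$$\Gamma_{A_n}(F_\rho)=C\,\frac{Q_n}{N_n^2},\qquad Q_n=\sum_{0\le i,j<n}\gamma^{i+j}\rho^{|i-j|}.$$
Let $\Delta_n=Q_n-N_n^2$. Then $\Delta_1=0$, and $\Delta_n\to0$ because $\alpha(F_\rho)=C$. Using $\rho/\gamma=1/(2-s)$, we have
$$Q_{n+1}-Q_n=s^n\Big(1+2\sum_{d=1}^n(2-s)^{-d}\Big),\qquad N_{n+1}^2-N_n^2=s^n\big(1+(1+s)N_n\big).$$
Subtracting,
$$\Delta_{n+1}-\Delta_n=s^n\sum_{d=1}^nv_d,\qquad v_d=2(2-s)^{-d}-(1+s)s^{d-1}.$$
Since $s(2-s)<1$, the ratio $v_d/s^d$ increases with $d$. So once $v_d$ is positive it stays positive, and the same is true of its partial sums. Thus $\Delta_n$ never decreases after it has increased. As it starts at 0 and tends to 0, we get $\Delta_n\le0$ for all $n$.

A general target is $A=\sum_n\pi_nA_n$, with $N_A=\sum_n\pi_nN_n$. By the triangle inequality,
$$\|AF_\rho\|\le\sum_n\pi_n\|A_nF_\rho\|\le\sqrt{C(1-\gamma^2)}\,N_A.\qquad\square$$

### 3.6. Discussions

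Table 1 sets the new factors beside those in Li (2008). In each of the last three rows, neither entry can be lowered without raising the other.

*Table 1. Asymptotic worst-case factors.*

| | $\ell_{\mathcal P}/\ell_{\mathcal P}^{\mathbf u}$ | $\ell_{\mathcal{TD}}/\ell_{\mathcal{TD}}^{\mathbf u}$ | At $\gamma=0.99$ |
|---|---|---|---|
| TD\*(0), upper bounds | $\frac1{1-\gamma^2}$ | $\frac{(1+2\gamma)^2}{(1-\gamma)^2}$ | 50.3 and 88,804 |
| RG, upper bounds | $\frac{(1+2\gamma)^2}{(1-\gamma)^2}$ | $1$ | 88,804 and 1 |
| CS($0$) | $1$ | $\frac1{1-\gamma^2}$ | 1 and 50.3 |
| CS($\frac{\gamma}{2-\gamma^2}$) | $\frac4{4-\gamma^2}$ | $\frac4{4-\gamma^2}$ | 1.325 and 1.325 |
| CS($\gamma$) | $1+\gamma^2$ | $1$ | 1.98 and 1 |

The two ends of the trade-off are very different. Optimal consistency costs less than a factor 2 in accuracy, whereas optimal accuracy costs a factor of order $H$ in consistency.

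The additive term in Theorem 3.4 does not depend on $T$. Its coefficient on $X\|\mathbf u\|$ is $O(1)$ for temporal differences and $O(\sqrt H)$ for prediction errors. These match the orders in the tuned bounds for RG and TD\*(0), respectively, and CS needs no advance bound on $\|\mathbf u\|$ or on the comparator's loss. In exchange, CS needs a reward bound, pays an extra term in $Y$, and does about $H\ln(TH)$ times more work per step. We have not optimized $c$.

Because the inputs are arbitrary, any bounded stream of predictions can be supplied as a feature. CS can therefore merge an accurate nonlinear predictor and a consistent one into a single stream that is asymptotically within $4/(4-\gamma^2)$ of each on its own metric.

All of these guarantees concern announced predictions. We make no claim about $d_t$ for a weight vector that represents those predictions in the original features.

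## 4. Examples

Two Markov chains, both solvable by hand, illustrate the results. We report no simulations.

The first is a deterministic two-state cycle with one feature. With $a=\sqrt{1+\gamma}$ and $b=\sqrt{1-\gamma}$, let
$$x_t=a+(-1)^tb,\qquad r_t=(1-\gamma)a-(1+\gamma)(-1)^tb.$$
Up to end effects, $y_t=a-(-1)^tb$. The long-run losses per step of a weight $u$ are
$$\ell^u_{\mathcal P}/T\to2\big((u-\gamma)^2+1-\gamma^2\big),\qquad \ell^u_{\mathcal{TD}}/T\to2(1-\gamma^2)\big((u+\gamma)^2+1-\gamma^2\big).$$
Every $u$ is at distance at least $\gamma$ from one of the two minimizers. Any linear method whose weights converge therefore loses a factor of at least $1/(1-\gamma^2)$ on one metric. Theorem 3.4 thus cannot be obtained by a sharper analysis of such methods.

The second is the shift register from the proof of Theorem 3.2. Its true value function is zero, so it is exactly representable. As $k\to\infty$, announcing the true values has factors $1$ and $1/(1-\gamma^2)$. Announcing $-\sum_{j\ge1}\rho^jr_{t-j}$ instead spreads each surprise over later steps, and has exactly the factors in Eqn 8. The remaining conflict between the two metrics is therefore present even without approximation error.

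## 5. Conclusion

We have determined which worst-case factors a single sequence of predictions can achieve for any family of multi-step errors. Calibration makes the residuals on an arbitrary sequence behave like white noise for all of these losses, and a linear filter then distributes the error optimally among them. One recursion of first order is enough to stay within $4/(4-\gamma^2)$ of the best linear predictor on all of them.

Three questions remain open. The first is whether the reward bound and the additive term in $Y$ can be removed. The second is whether all targets can be handled in $O(k)$ time per step. The third is whether smoothed predictions improve control methods that use multi-step errors as advantage estimates.

## A. Lemmas and Proofs

**Lemma A.1.** *Every target $A$ has the following properties.*

1. *$\|A\|^2\le N\le H$, $\ \|A\|_\gamma^2\le\|A\|_1\le2N$, and $\sum_j\gamma^{-j/2}a_j\le4N$.*
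2. *$(1-\gamma z)A=1-\Pi$, where $\Pi=\sum_{1\le n<\infty}\pi_n\gamma^nz^n$ and $\|\Pi\|_1\le\gamma$. Moreover, $\|G\|\le2H\|AG\|$ for every square-summable $G$.*
3. *Suppose $v_t=0$ for $t\le\tau$, and $|v_t|\le M$ for all $t$. Then the restrictions of $A^*Dv$ and $A^*v$ to $t\le\tau$ have norms at most $\sqrt NM$ and $\sqrt NHM$, respectively.*

*Proof.* 1. We have $N=\sum_j\gamma^{2j}b_j$, where $b_j\in[0,1]$ is nonincreasing. Grouping terms in pairs gives $\sum_j\gamma^jb_j\le2\sum_i\gamma^{2i}b_{2i}\le2N$. Grouping in fours gives $\sum_j\gamma^{j/2}b_j\le4N$. The other claims follow from $b_j^2\le b_j\le1$.

2. The identity follows from $b_0=1$ and $b_{n-1}-b_n=\pi_n$. It implies $|A|\ge(1-\gamma)/2$ on the unit circle, and Parseval's identity gives the norm bound.

3. At $t=\tau-i$ with $i\ge0$, part 2 gives $|(A^*Dv)_t|\le M\sum_{n>i}\pi_n\gamma^n\le Ma_i$. Also $|(A^*v)_t|\le M\sum_{j>i}a_j\le MHa_i$. Now use $\|A\|^2\le N$. □

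For the rest of the appendix, write $\mathbf S_j=\mathbf S_{T+1,j}$ and $c_j(v)=\sum_t\varepsilon_tv_{t-j}$. Then
$$\mathbf S_j=\big(c_j(\mathbf x)/X,\ c_j(m)/Y,\ c_{j+1}(r)/R\big).$$

**Lemma A.2.** *$\sum_{j\ge0}\omega_j\|\mathbf S_j\|^2\le6H\|\varepsilon\|^2$.*

*Proof.* From time $t$ to time $t+1$, the potential $\sum_{j\le J}\omega_j\|\mathbf S_{t,j}\|^2$ changes by
$$2\varepsilon_t\varphi_t+\varepsilon_t^2\sum_{j\le J}\omega_j\|\boldsymbol\psi_{t-j}\|^2\le3(2H-1)\,\varepsilon_t^2,$$
by Eqn 2 and $\|\boldsymbol\psi_t\|^2\le3$. The potential starts at zero.

For the lags $j>J$, Cauchy–Schwarz gives $\|\mathbf S_j\|^2\le3T\|\varepsilon\|^2$. Their weights sum to at most $H\gamma^J\le1/T$, so they contribute at most $3\|\varepsilon\|^2$. □

**Lemma A.3.** *Let $(\Psi_j)_{j\ge1}$ be bounded. Put $\theta_j=\Psi_j-\gamma\Psi_{j+1}$ and $V^2=\sum_{j\ge1}\gamma^{-j}\theta_j^2$. Then*
$$\Big|\sum_{j\ge1}\Psi_jc_j(\varepsilon)\Big|\le8\sqrt H\,YV\|\varepsilon\|.$$

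*Proof.* Since $c_j(\varepsilon)=c_j(r)+\gamma c_{j-1}(m)-c_j(m)$, the sum equals
$$\sum_{j\ge1}\Psi_jc_j(r)+\gamma\Psi_1c_0(m)-\sum_{j\ge1}\theta_jc_j(m).$$
From $\Psi_j=\sum_{i\ge0}\gamma^i\theta_{j+i}$ we obtain $\sum_{j\ge1}\gamma^{-j}\Psi_j^2\le H^2V^2$ and $|\Psi_1|\le\sqrt HV$. Lemma A.2 gives
$$\sum_{j\ge1}\gamma^jc_j(r)^2\le6HR^2\|\varepsilon\|^2,\qquad c_0(m)^2\le6Y^2\|\varepsilon\|^2,\qquad\sum_{j\ge1}\gamma^jc_j(m)^2\le6HY^2\|\varepsilon\|^2.$$
By Cauchy–Schwarz and $Y=HR$, each of the three terms has magnitude at most $\sqrt{6H}\,YV\|\varepsilon\|$. Finally, $3\sqrt6<8$. □

**Lemma A.4.** *For $F$ and $K$ as in Section 3.2,*
$$\|AF\varepsilon\|\le\|AF\|\,\|\varepsilon\|+64K^2\sqrt N\,Y.$$

*Proof.* Let $G=AF$ and $\Psi_j=\sum_ig_ig_{i+j}$. Then
$$\|G\varepsilon\|^2=\|G\|^2\|\varepsilon\|^2+2\sum_{j\ge1}\Psi_jc_j(\varepsilon).$$
With $g_{-1}=0$, we have $\theta_j=\sum_{i\ge0}(g_i-\gamma g_{i-1})g_{i+j}$. Hence $V\le\|(1-\gamma z)G\|_1\|G\|_\gamma$. Lemma A.1(1) gives
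$$\|(1-\gamma z)G\|_1\le\frac{2NK}H,\qquad\|G\|_\gamma\le\Big(\sum_j\gamma^{-j/2}a_j\Big)\|F\|_\gamma\le\frac{4NK}{\sqrt H}\le4K\|G\|,$$
where the last step uses Eqn 1. By Lemma A.3 and $N\le H$,
$$\Big|\sum_{j\ge1}\Psi_jc_j(\varepsilon)\Big|\le64K^2\sqrt N\,Y\,\|G\|\,\|\varepsilon\|.$$
Completing the square proves the claim. □

**Lemma A.5.** *For every target $A$ and every $\mathbf u$, with $Z=Y+X\|\mathbf u\|$,*
$$\sqrt{1-\gamma^2}\,N\|\varepsilon\|\le\sqrt{\ell_A^{\mathbf u}}+69\sqrt N\,Z.$$

*Proof.* Let $p_t=\mathbf u^\top\mathbf x_t$ and $q=r-Dp=\varepsilon-D(p-m)$. For $t\ge1$ we have $q_t=f_t^{\mathbf u}$. Applying Lemma A.1(3) to $r$ and $p$ with $\tau=0$ gives
$$\|Aq\|=\|A^*q\|\le\sqrt{\ell_A^{\mathbf u}}+\sqrt N\,Z.\tag{10}$$
We bound $\|Aq\|$ from below by pairing it with $h=(1-\gamma z)^{-1}\varepsilon$.

Let $B=\sum_{j\ge1}\gamma^jc_j(\varepsilon)$. Lemma A.3 applies with $V\le2/\sqrt H$, so $|B|\le16Y\|\varepsilon\|$. Therefore
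$$(1-\gamma^2)\|h\|^2=\|\varepsilon\|^2+2B\le(\|\varepsilon\|+16Y)^2.$$
Since $D^*h=\varepsilon$, expanding by lags gives
$$\langle Aq,h\rangle=N\|\varepsilon\|^2+NB+\sum_{j\ge1}\Psi_jc_j(\varepsilon)-\sum_{j\ge0}a_jc_j(p-m),$$
where $\Psi_j=\sum_{i\ge0}\gamma^ia_{i+j}$.

For the third term, $\theta_j=a_j$ and $V\le\sqrt{2N}$. By Lemma A.3, its magnitude is at most $12\sqrt{HN}\,Y\|\varepsilon\|$. For the fourth term, $|c_j(p-m)|\le Z\|\mathbf S_j\|$. By Lemma A.2, its magnitude is at most $\|A\|_\gamma\sqrt{6H}\,Z\|\varepsilon\|\le4\sqrt{HN}\,Z\|\varepsilon\|$. As $N\le\sqrt{HN}$,
$$\langle Aq,h\rangle\ge N\|\varepsilon\|^2-32\sqrt{HN}\,Z\|\varepsilon\|.$$
Cauchy–Schwarz now yields
$$\frac{\|Aq\|}{\sqrt{1-\gamma^2}}\ge\frac{N\|\varepsilon\|^2-32\sqrt{HN}\,Z\|\varepsilon\|}{\|\varepsilon\|+16Y}\ge N\|\varepsilon\|-48\sqrt{HN}\,Z.$$
Since $(1-\gamma^2)H\le2$ and $48\sqrt2<68$, Eqn 10 completes the proof. □
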